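\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{condition}{Condition}
\renewcommand{\thecondition}{C\arabic{condition}}
\newtheorem*{conditionD}{Condition D}

\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sinc}{sinc}
\newcommand{\T}{\top}
\newcommand{\pto}{\xrightarrow{p}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{\bf A short consistency proof for random effects model-based sufficient dimension reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The random effects principal fitted components model of Nghiem and Hui gives each cluster its own central subspace, and is fitted in two stages. Its main theoretical guarantee is the consistency of the fitted subspace and covariance matrices. The existing proof relies on the eigenvector solution of reduced-rank regression and on classical third-order likelihood theory. In this article, we replace these tools with two elementary inequalities: a determinant inequality for the first stage, and Markov's inequality for the second. The argument is self-contained, needs no third-derivative condition, and also covers the substitution of the first-stage estimate into the second stage. The original first-stage proof takes a certain mean matrix to be non-singular. We show that this can fail, and that the first-stage theorem is then false. Our proof covers every parameter value for which that theorem is true.
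\end{abstract}

\section{Introduction}\label{sec:intro}

Sufficient dimension reduction \citep{li1991} looks for a few linear combinations of the predictors that carry all they have to say about a response. The principal fitted components model of \citet{cook2008} does this through a Gaussian regression of the predictors on functions of the response. For clustered data, \citet{nghiem2024}, hereafter NH, let the subspace in this regression vary randomly between clusters, and called the result the random effects principal fitted components (RPFC) model. They estimate the mean subspace from a pooled fit, and the other parameters from a marginal likelihood. Their main result is the consistency of this procedure, stated as Theorem 4.1 for the first stage, Theorem 4.2 for the second, and Corollary 4.1 for the overall central subspace.

The only earlier proof we know of is that of NH. For the first stage, it quotes the eigenvector formula of reduced-rank regression \citep{reinsel2022} and passes to the limit in the eigenspaces. For the second, it combines a law of large numbers with Jensen's inequality, and then appeals to \citet[Section 6.5]{lehmann1998}, where a Taylor expansion with third-order remainder yields a consistent root of the likelihood equations.

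In this article, we give a direct proof. The first-stage fit is never computed: it fits at least as well as the population coefficient matrix, and this forces it to be close to that matrix. In the second stage, the square root of the likelihood ratio has exponentially small expectation near any wrong parameter. No eigenspace limit, expected log-likelihood or likelihood expansion is needed, and no result of NH is assumed. The second-stage argument applies to every approximate maximizer of the likelihood, which lets us treat an estimated mean subspace as well as a known one.

The underlying devices are classical. Comparing a rank-constrained fit with the true matrix is standard in low-rank regression \citep[e.g.,][]{bunea2011,giraud2011}; see also \citet{bura2018} for reduced-rank likelihood estimators treated as M-estimators. The covering argument goes back to \citet{wald1949}, and its use with square roots of likelihood ratios appears in \citet[Chapter I]{ibragimov1981}. Related general theory is given by \citet{hoadley1971} for non-identically distributed data, and by \citet{gong1981} for estimated nuisance parameters. The symmetry argument for the mean of the random basis, and the invariance of the likelihood to a change of basis, are due to NH and are rederived below. Our contribution is to show that the orthonormality of the random basis makes these devices sufficient, and to determine exactly when the first stage works.

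Section \ref{sec:subspaces} records three properties of the random subspaces, and Section \ref{sec:model} defines the model and estimators. The results are stated in Section \ref{sec:theory}, with the theorems and corollary numbered as in NH, and Section \ref{sec:discussion} offers some closing remarks. The proofs follow in the Supplementary Materials.

\section{Random effect central subspaces}\label{sec:subspaces}

We write $\|\cdot\|$ for the Frobenius norm, $\preceq$ for the positive semidefinite order, and $[B]$ for the column space of $B$. Subspaces converge when their orthogonal projections do.

Let $d<p$, and let $\Gamma_0,V\in\mathbb{R}^{p\times d}$ satisfy $\Gamma_0^\T\Gamma_0=I_d$ and $\Gamma_0^\T V=0$. The Grassmann exponential map \citep{edelman1998} produces the basis
\begin{equation}\label{eq:exp}
\Gamma=\Exp_{\Gamma_0}(V)=\Gamma_0\cos S+V\sinc S,\qquad S=(V^\T V)^{1/2},
\end{equation}
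where $\sinc x=(\sin x)/x$ and $\sinc 0=1$. Inserting the singular value decomposition of $V$ gives the formula used by NH. They take $V$ to be matrix normal, $V\sim\mathrm{MN}(0,\Sigma,I_d)$ with $\Sigma\Gamma_0=0$. That is, $V=\Sigma^{1/2}G$, where $G$ has independent standard normal entries.

Three properties can be read from \eqref{eq:exp}. First, $\Gamma$ is continuous in $(\Gamma_0,\Sigma)$ for each $G$, and
\begin{equation}\label{eq:orth}
\Gamma^\T\Gamma=\cos^2S+\sin^2S=I_d .
\end{equation}
Second, for orthogonal matrices $O\in\mathbb{R}^{p\times p}$ and $A\in\mathbb{R}^{d\times d}$, replacing $V$ by $OVA$ replaces $S$ by $A^\T SA$. Hence
\begin{equation}\label{eq:equiv}
\Exp_{O\Gamma_0A}(OVA)=O\Gamma A,\qquad OVA\sim\mathrm{MN}(0,O\Sigma O^\T,I_d).
\end{equation}
Third, $V\sinc S$ is odd in $V$ and so has mean zero. Also $E(\cos S)$ commutes with every orthogonal $A$, because $VA$ has the same law as $V$, so it is a multiple of $I_d$. Therefore
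\begin{equation}\label{eq:mean}
E(\Gamma)=\kappa\Gamma_0,\qquad \kappa=d^{-1}E(\tr\cos S).
\end{equation}

\section{The random effects principal fitted components model}\label{sec:model}

There are $n$ clusters, with bounded sizes $m_i$ and total size $N=\sum_i m_i$. The RPFC model is
\[
X_{ij}=\mu_i+\Gamma_iCf_{ij}+\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m_i .
\]
Here the $\Gamma_i$ are copies of \eqref{eq:exp}, the errors are $N_p(0,\Delta)$, and all of these are independent. The $\mu_i$ are fixed intercepts. The $f_{ij}\in\mathbb{R}^r$ are known functions of the responses, centered so that $\sum_jf_{ij}=0$. As in NH, the responses are treated as fixed; if they are random, we condition on them.

A parameter is a tuple $\theta=(\Gamma_0,C,\Delta,\Sigma)$ with $\Gamma_0^\T\Gamma_0=I_d$, $C\in\mathbb{R}^{d\times r}$, $\Delta\succ0$, $\Sigma\succeq0$ and $\Sigma\Gamma_0=0$. Stars denote true values, and $C^*$ has rank $d$. From now on, $\kappa$ is evaluated at $\Sigma^*$.

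\subsection{Two-stage estimation procedure}

The first stage maximizes the likelihood of the working model in which the $X_{ij}$ are independent $N_p(\mu+Bf_{ij},\Lambda)$, over $\mu$, $\Lambda$ and $B$ of rank at most $d$. The fitted coefficient matrix is factored as $\wt B=\wh\Gamma_0\wt C$ with $\wh\Gamma_0^\T\wh\Gamma_0=I_d$.

The second stage requires $m_i\ge2$, and uses within-cluster contrasts. Let the columns of $Q_m$ be an orthonormal basis of the vectors in $\mathbb{R}^m$ that sum to zero, and put $Z_i=(X_{i1},\dots,X_{im_i})Q_{m_i}$ and $H_i=(f_{i1},\dots,f_{im_i})Q_{m_i}$. Then
\[
Z_i=\Gamma_iCH_i+\mathcal{E}_i,
\]
where $\mathcal{E}_i$ has independent $N_p(0,\Delta)$ columns. We call $H_i$ the design of cluster $i$. With $\phi_\Delta$ denoting the density of $\mathcal{E}_i$, the marginal density and log-likelihood are
\[
g_\theta(z\mid H)=E\{\phi_\Delta(z-\Gamma CH)\},\qquad \ell_n(\theta)=\sum_{i=1}^n\log g_\theta(Z_i\mid H_i).
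\]
NH use a different basis of contrasts, which changes $\ell_n$ by a constant. The second stage maximizes $\ell_n$ over a compact set $\cT$ of parameters, with $\Gamma_0$ held at $\wh\Gamma_0$.

Write $g_*=g_{\theta^*}$ and $\theta_{O,A}=(O\Gamma_0^*A,\,A^\T C^*,\,\Delta^*,\,O\Sigma^*O^\T)$. By \eqref{eq:equiv},
\begin{equation}\label{eq:rot}
g_{\theta_{O,A}}(z\mid H)=E_{\theta^*}\{\phi_{\Delta^*}(z-O\Gamma C^*H)\}.
\end{equation}
In particular, every $\theta_{I,A}$ has the true density $g_*$. We suppose $\cT$ contains at least one such point.

\section{Asymptotic theory for the RPFC model}\label{sec:theory}

All limits are as $n\to\infty$. For the first stage, we use the two conditions of NH.

\begin{condition}\label{c1}
The matrix $F=N^{-1}\sum_{i,j}f_{ij}f_{ij}^\T$ has a positive definite limit.
\end{condition}

\begin{condition}\label{c2}
The matrix $N^{-1}\sum_{i,j}X_{ij}X_{ij}^\T$ has a positive definite limit in probability.
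\end{condition}

\begin{theorem}\label{thm:first}
Under Conditions \ref{c1} and \ref{c2}, if $\kappa\ne0$ then $[\wh\Gamma_0]\pto[\Gamma_0^*]$.
\end{theorem}

The requirement $\kappa\neq0$ is absent from the statement in NH, but their proof uses it when it takes $E(\cos S)$ to be non-singular. It holds for instance when $\tr\Sigma^*<2$, since $\cos x\ge1-x^2/2$. At every parameter value where it fails, so does the theorem.

\begin{proposition}\label{prop:sharp}
Under Conditions \ref{c1} and \ref{c2}, if $\kappa=0$ and the $f_{ij}$ are bounded, then $[\wh\Gamma_0]$ is not consistent.
\end{proposition}

Such values exist. Take $p=4$, $d=r=1$ and $\Sigma^*=I_4-\Gamma_0^*\Gamma_0^{*\T}$. Then $S$ has density $2x^2\varphi(x)$ on $x>0$, with $\varphi$ the standard normal density, and
\[
\kappa=\int_{-\infty}^{\infty}x^2\cos(x)\varphi(x)\,dx=-\frac{d^2}{dt^2}e^{-t^2/2}\Big|_{t=1}=0 .
\]
Conditions \ref{c1} and \ref{c2} hold with $m_i=2$, $f_{i1}=-f_{i2}=1$ and $\mu_i=0$. The angle between $[\Gamma_i]$ and $[\Gamma_0^*]$ is also almost surely below $\pi/2$, as Section 2 of NH requires.

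Turning to the second stage, NH impose the following conditions on the model in which $\Gamma_0$ is held at $\Gamma_0^*A$, for any orthogonal $A$ allowed by $\cT$. The free parameter is then $\Psi=(C,\Delta,\Sigma)$, with true value $\Psi^*=(A^\T C^*,\Delta^*,\Sigma^*)$.

\begin{condition}\label{c3}
The set $\{\Psi:(\Gamma_0^*A,\Psi)\in\cT\}$ has $\Psi^*$ in its interior, and different points of it give different distributions to the first cluster.
\end{condition}

\begin{condition}\label{c4}
On a neighborhood of $\Psi^*$, the eigenvalues of the Fisher information of the first cluster lie between two positive constants.
\end{condition}

Their Condition C5 bounds third derivatives, and we do not use it. In these conditions the first cluster stands for all the others. This can mean that the designs are independent and identically distributed, in which case their mean is finite because the model of NH presupposes that $E(f_{ij})$ exists. It can also mean that the designs are fixed and each cluster satisfies the conditions, with the same neighborhood and constants. We cover both cases through one weaker condition. Let $\nu_n$ be the empirical distribution of $H_1,\dots,H_n$ on the finite disjoint union of the spaces $\mathbb{R}^{r\times(m-1)}$.

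\begin{conditionD}
We have $\sup_n\int\|H\|\,d\nu_n<\infty$. If $\nu$ is a weak limit point of $(\nu_n)$, and $\theta\in\cT$ has $[\Gamma_0]=[\Gamma_0^*]$ but $(\Delta,\Sigma)\ne(\Delta^*,\Sigma^*)$, then $g_\theta(\cdot\mid H)\ne g_*(\cdot\mid H)$ for a set of $H$ of positive $\nu$-measure.
\end{conditionD}

\begin{lemma}\label{lem:conditions}
In both cases, Conditions \ref{c3} and \ref{c4} imply Condition D.
\end{lemma}

\begin{theorem}\label{thm:second}
Suppose all $m_i\geq 2$ and Condition D holds. Let $\wh\theta=(\wh\Gamma,\wh C,\wh\Delta,\wh\Sigma)$ be any estimator in $\cT$ such that
\begin{equation}\label{eq:near}
[\wh\Gamma]\pto[\Gamma_0^*]\qquad\text{and}\qquad\ell_n(\wh\theta)\ge\ell_n(\theta^*)-o_p(n).
\end{equation}
Then $\wh\Delta\pto\Delta^*$ and $\wh\Sigma\pto\Sigma^*$.
\end{theorem}

Theorem 4.2 of NH concerns the maximizer of $\ell_n$ when $\wh\Gamma=\Gamma_0^*A$ is known. This estimator satisfies \eqref{eq:near}, because $\ell_n(\wh\theta)\ge\ell_n(\theta_{I,A})=\ell_n(\theta^*)$. Their theorem therefore follows, for every value of $\kappa$.

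For the actual two-stage estimator, the parameter space must also be specified at bases near the true ones, a point NH leave implicit. We take $\cT$ to contain $\theta_{O,A}$ for all $A$ and all $O$ in a neighborhood of $I_p$. This is the interior point requirement, applied to $\Gamma_0$ as well.

\begin{corollary}\label{cor:both}
Suppose all $m_i\ge2$, $\kappa\ne0$, and Conditions \ref{c1}, \ref{c2} and D hold. Then the two-stage estimator satisfies $\wh\Delta\pto\Delta^*$, $\wh\Sigma\pto\Sigma^*$ and $\wh\Delta^{-1}[\wh\Gamma_0]\pto(\Delta^*)^{-1}[\Gamma_0^*]$.
\end{corollary}

The last limit is the overall fixed effect central subspace. By Lemma \ref{lem:conditions}, Condition D may be replaced here by the conditions of NH.

\section{Discussion}\label{sec:discussion}

The proofs use little of the geometry of the Grassmann manifold. Theorem \ref{thm:first} needs only \eqref{eq:orth} and \eqref{eq:mean}. It therefore also holds if the law of $V$ is truncated to $\|V\|<\pi/2$, in which case $\kappa>0$ automatically. Theorem \ref{thm:second} needs only that the random basis is bounded and continuous in the parameter, so it allows $\Sigma^*$ to have rank below $p-d$.

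Like the theory in NH, our results concern likelihood maximizers. They apply to the output of a Monte-Carlo EM algorithm whenever it comes within $o_p(n)$ of the maximum, but we have not studied when that happens. Another question for future work is how best to estimate $[\Gamma_0^*]$ when $\kappa$ is zero or small.

\begin{center}
{\bf SUPPLEMENTARY MATERIALS}
\end{center}
Section S1, which follows the references, proves the two theorems and the corollary. Section S2 proves the two statements about their hypotheses.

\newpage
\appendix
\renewcommand{\thesection}{S\arabic{section}}

\begin{center}
\textbf{\Large Supplementary Materials}
\end{center}

\section{Proofs and derivations}

Below, $c$ is a positive constant that may change between occurrences, but does not depend on $i$, $n$, $z$ or $H$.

\subsection{Proof of Theorem \ref{thm:first}}

Let $\wh B=N^{-1}\sum_iZ_iH_i^\T F^{-1}$ and $R$ be the slope and residual covariance matrix (with divisor $N$) from the ordinary least squares regression of $X_{ij}$ on an intercept and $f_{ij}$. Put $B^*=\kappa\Gamma_0^*C^*$, which has column space $[\Gamma_0^*]$ since $\kappa\neq0$.

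\emph{The unconstrained fit.} We have $F=N^{-1}\sum_iH_iH_i^\T$, so
\[
(\wh B-B^*)F=N^{-1}\sum_i\{(\Gamma_i-\kappa\Gamma_0^*)C^*H_i+\mathcal{E}_i\}H_i^\T .
\]
The terms are independent, and have mean zero by \eqref{eq:mean}. With $t_i=\|H_i\|^2$, equation \eqref{eq:orth} gives
\begin{equation}\label{eq:var}
E\|(\wh B-B^*)F\|^2\le cN^{-2}\sum_i(t_i^2+t_i)\le cN^{-1}\Big(1+\max_{i\le n}t_i\Big).
\end{equation}
Since $N^{-1}\sum_it_i=\tr F$ converges and the $m_i$ are bounded, taking successive differences shows $t_n=o(n)$. Thus the bound tends to zero, and $\wh B\pto B^*$.

Both $R$ and $R^{-1}$ are $O_p(1)$. For the first, $R\preceq N^{-1}\sum_{i,j}X_{ij}X_{ij}^\T$. For the second, add the $p$ coordinates of $\mu_i+\Gamma_iC^*f_{ij}$ to the regressors. This can only decrease $NR$, and given the $\Gamma_i$ it leaves a Wishart matrix with scale $\Delta^*$ and at least $N-p-r-1$ degrees of freedom. Hence $R\succeq\Delta^*+o_p(1)$.

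\emph{The rank constraint.} Let $D_B=R^{-1/2}(B-\wh B)F^{1/2}$. After maximizing the working likelihood over $\mu$ and $\Lambda$, we see that $\wt B$ minimizes
\[
\det\{R+(B-\wh B)F(B-\wh B)^\T\}=\det(R)\det(I+D_BD_B^\T)
\]
among matrices $B$ of rank at most $d$. For any such $B$, it follows that
\begin{equation}\label{eq:det}
1+\|D_{\wt B}\|^2\le\det(I+D_{\wt B}D_{\wt B}^\T)\le\det(I+D_BD_B^\T)\le\exp(\|D_B\|^2).
\end{equation}
Take $B=B^*$. Since $D_{B^*}\pto0$, we get $D_{\wt B}\pto0$ and so $\wt B\pto B^*$.

Finally, let $\wh P$ and $P=B^*(B^*)^{+}$ be the projections onto $[\wh\Gamma_0]$ and $[B^*]$, where $+$ denotes the Moore--Penrose inverse. Both have rank $d$, and $(I-\wh P)\wt B=0$. Therefore
\begin{equation}\label{eq:proj}
\|\wh P-P\|=\sqrt2\,\|(I-\wh P)P\|\le\sqrt2\,\|\wt B-B^*\|\,\|(B^*)^{+}\|,
\end{equation}
which tends to zero in probability. \qed

\subsection{Proof of Theorem \ref{thm:second}}

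The sequence $(\nu_n)$ is tight, and convergence in probability can be checked along subsequences of subsequences. We may thus assume that $\nu_n\to\nu$ weakly, where $\int\|H\|\,d\nu<\infty$.

By dominated convergence, $g_\theta(z\mid H)$ is jointly continuous. It is bounded for $\theta\in\cT$, and \eqref{eq:orth} gives $g_*(z\mid H)\le c\exp\{-(\|z\|-\|C^*H\|)_+^2/c\}$. Hence, for any closed ball $U$ of $\cT$,
\[
a_U(H)=\int\Big\{g_*(z\mid H)\sup_{\vartheta\in U}g_\vartheta(z\mid H)\Big\}^{1/2}dz
\]
is positive, continuous and at most $c(1+\|H\|)^c$.

We claim that each $\theta\in\cT$ with $(\Delta,\Sigma)\ne(\Delta^*,\Sigma^*)$ is the center of a ball $U$ such that $\Pr(\wh\theta\in U)\to0$. This proves the theorem, because for each $\epsilon>0$ finitely many such balls cover the compact set $\{\theta\in\cT:\|\Delta-\Delta^*\|+\|\Sigma-\Sigma^*\|\ge\epsilon\}$.

If $[\Gamma_0]\ne[\Gamma_0^*]$, the claim follows from the first part of \eqref{eq:near}. Otherwise, let $U$ shrink to $\theta$. Then $a_U$ decreases to $\int(g_*g_\theta)^{1/2}dz$. By the Cauchy--Schwarz inequality and Condition D, this limit is at most one, and is less than one on a set of positive $\nu$-measure. Monotone convergence provides $U$ and $\eta>0$ with $\int\log a_U\,d\nu<-2\eta$. For each $\delta>0$, the function $\log a_U(H)-\delta\|H\|$ is continuous and bounded above. Applying the portmanteau theorem to it, and letting $\delta\to0$ using the moment bound in Condition D, gives
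\[
\limsup_n\frac1n\sum_{i=1}^n\log a_U(H_i)\le\int\log a_U\,d\nu<-2\eta .
\]
Now apply Markov's inequality to $\prod_i\sup_{\vartheta\in U}\{g_\vartheta(Z_i\mid H_i)/g_*(Z_i\mid H_i)\}^{1/2}$, whose factors are independent with means $a_U(H_i)$. For large $n$,
\[
\Pr\Big\{\sup_{\vartheta\in U}\ell_n(\vartheta)\ge\ell_n(\theta^*)-2n\eta\Big\}\le e^{n\eta}\prod_{i=1}^na_U(H_i)\le e^{-n\eta}.
\]
The second part of \eqref{eq:near} now gives $\Pr(\wh\theta\in U)\to0$. \qed

\subsection{Proof of Corollary \ref{cor:both}}

Complete $\Gamma_0^*$ to an orthogonal matrix $W=(\Gamma_0^*,\Gamma_\perp)$. By Theorem \ref{thm:first}, $(\wh P\Gamma_0^*,\Gamma_\perp)\pto W$. With probability tending to one, the Gram--Schmidt process turns this matrix into an orthogonal $\wh W$ whose first $d$ columns span $[\wh\Gamma_0]$. Then $O=\wh WW^\T\pto I_p$, and $\wh\Gamma_0=O\Gamma_0^*A$ for some orthogonal $A$. Thus $\theta_{O,A}$ is a candidate in the second stage with probability tending to one.

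By \eqref{eq:orth}, replacing $\Gamma$ by $O\Gamma$ changes the Gaussian exponent in \eqref{eq:rot} by at most $c\|O-I_p\|(\|z\|^2+\|H\|^2)$, whatever the value of $\Gamma$. The same bound therefore holds for the change in the log density, and
\[
\ell_n(\wh\theta)\ge\ell_n(\theta_{O,A})\ge\ell_n(\theta^*)-c\|O-I_p\|\sum_i(\|Z_i\|^2+\|H_i\|^2).
\]
The sum has expectation $O(n)$ by Condition \ref{c1}. So \eqref{eq:near} holds, and Theorem \ref{thm:second} applies. Finally, $\wh\Delta^{-1}[\wh\Gamma_0]$ has the basis $\wh\Delta^{-1}O\Gamma_0^*$, which converges in probability to $(\Delta^*)^{-1}\Gamma_0^*$. \qed

\section{Details on the conditions}

\subsection{Proof of Lemma \ref{lem:conditions}}

For independent and identically distributed designs, almost surely $\nu_n$ converges to the law of $H_1$ and $\int\|H\|\,d\nu_n\to E\|H_1\|$. The rest of Condition D is then contained in Condition \ref{c3}.

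For fixed designs, we first show that the $H_i$ lie in a compact set of matrices of rank $r$. Along a line $C^*+tJ$, the information in $Z_i$ is at most that in $(Z_i,\Gamma_i)$, which is $E\|(\Delta^*)^{-1/2}\Gamma_iJH_i\|^2\le c\|JH_i\|^2$. The lower bound in Condition \ref{c4} thus gives $H_iH_i^\T\succeq c^{-1}I_r$. Next, by \eqref{eq:orth},
\[
\|Z_i\|^2=\|CH_i\|^2+2\tr(\mathcal{E}_i^\T\Gamma_iCH_i)+\|\mathcal{E}_i\|^2 .
\]
At $\Delta=\Delta^*$, this statistic has mean $\|CH_i\|^2+(m_i-1)\tr\Delta^*$ and variance at most $c(1+\|CH_i\|^2)$. The Cram\'er--Rao inequality along the line $(1+t)C$, with the upper bound in Condition \ref{c4}, gives $\|CH_i\|^4\le c(1+\|CH_i\|^2)$ for all $C$ near $C^*$. These $C$ span $\mathbb{R}^{d\times r}$, so the $H_i$ are bounded.

It remains to show that $g_\theta(\cdot\mid H)=g_*(\cdot\mid H)$, for one $H$ of rank $r$, implies the same equality at $H_1$; Condition \ref{c3} then finishes the proof. The log moment generating function of $g_\theta(\cdot\mid H)$ at a matrix $T$ is
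\[
\tfrac12\tr(T^\T\Delta T)+\log E\exp\{\tr(T^\T\Gamma CH)\},
\]
and the second term is at most $\|T\|\|CH\|$ in absolute value. The density therefore determines $\Delta$, and then the law of $\Gamma CH$. Since $H$ has a right inverse, it determines the law of $\Gamma C$, and hence $g_\theta(\cdot\mid H_1)$. \qed

\subsection{Proof of Proposition \ref{prop:sharp}}

We use a standard contiguity argument. Now $B^*=0$, and \eqref{eq:var} gives $\wh B=O_p(N^{-1/2})$. The bounds on $R$ and inequality \eqref{eq:det} did not depend on $\kappa$.

Fix $B'$ of rank $d$ with $[B']\ne[\Gamma_0^*]$, and a closed neighborhood $\mathcal{N}$ of $[B']$ that excludes $[\Gamma_0^*]$. For $t>0$, shift each error by $tN^{-1/2}B'f_{ij}$. This adds $tN^{-1/2}B'$ to $\wh B$ and leaves $R$ unchanged. Applying \eqref{eq:det} to the shifted data with $B=tN^{-1/2}B'$, we find that the new constrained fit $\wt B_t$ satisfies
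\[
\|t^{-1}N^{1/2}\wt B_t-B'\|\le\xi_n/t,
\]
where $\xi_n=O_p(1)$ does not depend on $t$. As in \eqref{eq:proj}, we can then fix $t$ so large that the subspace estimated from the shifted data lies in $\mathcal{N}$ with probability at least $1/2$, for all large $n$.

The likelihood ratio of the shifted errors to the original ones has second moment $\exp[t^2\tr\{B'^{\T}(\Delta^*)^{-1}B'F\}]\le c$. By the Cauchy--Schwarz inequality, $1/4\le c\Pr([\wh\Gamma_0]\in\mathcal{N})$ for all large $n$. Hence $[\wh\Gamma_0]$ is not consistent. \qed

\end{document}
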